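# A Cover–Hart Theorem for Active Learning by Expected Loss Reduction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expected Loss Reduction (ELR) queries the candidate whose label is expected to lower the error of the optimal Bayesian classifier the most. It can stop improving while the mean objective cost of uncertainty (MOCU) is still positive, and the usual remedy is to change its objective. We ask how much error ELR itself can leave. The answer is the nearest-neighbor bound of Cover and Hart. With $M$ classes and Bayes error $R^*$, the limiting error is at most $R^*(2-\frac{M}{M-1}R^*)$ for every prior, pool and tie-breaking rule, and this curve cannot be lowered. After $n$ queries, the error exceeds that of any nearest-neighbor rule with $m$ labels by at most $e^{-n/m}$. For batches of $h$ labels, we determine the worst-case limiting MOCU exactly for two classes, where it is asymptotic to $0.1544\ldots/h$. It is $(1+o(1))\log\min(M,h)/h$ when $M$ and $h$ are both large. Finally, in finite problems with noisy labels, ELR with random tie-breaking always converges to the optimal classifier, because it must get stuck repeatedly.

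## 1 INTRODUCTION

Labels are the scarce resource in many classification problems, and active learning tries to spend them where they help most. The most direct Bayesian strategy is Expected Loss Reduction (ELR) (Roy & McCallum, 2001), which maximizes the expected one-step decrease of the classification error. Zhao et al. (2021a) identified ELR with greedy reduction of the mean objective cost of uncertainty (MOCU). They explained why it can *get stuck*: every candidate has acquisition value zero, and ELR falls back on random sampling. Mussmann et al. (2022) observed the same insensitivity with deep networks, and Chen et al. (2015) found a related failure in crowd labeling.

Convergence guarantees in this line of work change the objective. Weighted MOCU (Zhao et al., 2021a), Soft MOCU (Zhao et al., 2021b) and strictly proper scoring rules (Tan et al., 2021) add curvature and are analyzed on finite problems. The consistency theory of Bect et al. (2019) concerns Gaussian processes and needs zero gain to imply zero uncertainty, which is false for ELR. Mussmann (2026) bounds the risk of the myopic rule in linear regression. For ELR with the 0-1 loss, we know of no general bound on the error that remains.

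An example suggests what to expect. Suppose that class 1 has probability $1/4$ or $3/4$ at some candidate, with prior weights $3/4$ and $1/4$. One label can at best bring the predictive probability to $1/2$, so ELR assigns it no value. The error stays at $3/8$, although the Bayes error is $1/4$. Now $3/8=2\cdot\frac14\cdot\frac34$ is also the error of predicting one label by copying another, which is the limiting error of the nearest-neighbor rule (Cover & Hart, 1967).

In this paper we show that this example is extremal. We make three contributions: 1. We prove that ELR competes with every nearest-neighbor rule in finite time, and hence obeys the Cover–Hart bound, assuming only measurability. 2. We show that the bound is sharp under every tie-breaking rule, and we characterize the worst-case limit for every batch size. 3. We prove that ELR with random tie-breaking converges in every finite problem with noisy labels, including multi-class problems on which weighted MOCU fails.

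Several ideas come from elsewhere. The recursion in Theorem 1 is the greedy argument of Nemhauser et al. (1978), although we assume no submodularity. Wei et al. (2015) used a facility-location view of nearest-neighbor rules for data selection. Our use of supermartingales follows Bect et al. (2019). Beliefs at which no observation changes the decision are the cascade beliefs of social learning (Bikhchandani et al., 1992), where Kartik et al. (2024) use them to bound long-run welfare.

## 2 BACKGROUND

**Optimal Bayesian classifier.** The pool $\mathcal X$ and the uncertainty class $\Theta$ are measurable spaces, and $\mathcal Y=\{0,\dots,M-1\}$ with $M\ge2$. The likelihood $p(y|x,\theta)$ is jointly measurable, and $\mathbf p_\theta(x)$ is the corresponding point of the probability simplex $\Delta$. We write $\mathbb E_x$ for the average over a fixed test distribution on $\mathcal X$.

Under a belief $\pi$, the optimal Bayesian classifier (OBC) has pointwise and total errors

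$$e(x;\pi)=1-\max_a\mathbb E_\pi\, p(a|x,\theta),\qquad R(\pi)=\mathbb E_x\,e(x;\pi).$$

The Bayes error of model $\theta$ is $R^*_\theta=\mathbb E_x[1-\max_a p(a|x,\theta)]$. MOCU (Yoon et al., 2013) is $\mathcal M(\pi)=R(\pi)-\mathbb E_\pi R^*_\theta$.

**Active learning.** The true model is drawn from the prior $\pi^0$, so almost sure statements hold under each model of positive prior mass. Labels are conditionally independent given $\theta$. A candidate may be queried repeatedly, as in the convergence theorem of Zhao et al. (2021a).

The *gain* of a batch $\mathbf x\in\mathcal X^h$ is the expected decrease of $R$ from observing its labels. In each round, ELR with batch size $h$ labels a whole batch whose gain is at least $\alpha$ times the supremum, for a fixed $\alpha\in(0,1]$. *Exact* ELR has $\alpha=1$, and ordinary ELR also has $h=1$.

Let $\pi^n$ be the posterior after $n$ rounds, and let $G_n$ be the gain of the batch chosen next. Put $R_n=\mathbb E R(\pi^n)$ and $R^*=\mathbb E_{\pi^0}R^*_\theta$. Then

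$$\mathbb E G_n=R_n-R_{n+1}\longrightarrow0. \tag{1}$$

The sequence $\mathcal M(\pi^n)$ is a nonnegative supermartingale, so it has an almost sure limit $\mathcal M_\infty$.

## 3 THE ERROR LEFT BY ELR

### 3.1 COMPARISON WITH NEAREST-NEIGHBOR RULES

A *prototype map* is a measurable map $z:\mathcal X\to\mathcal X$ with finitely many values. Predicting at $x$ by copying one label drawn at $z(x)$ has expected error

$$\rho(z)=\mathbb E_{\pi^0}\mathbb E_x\big[1-\langle\mathbf p_\theta(x),\mathbf p_\theta(z(x))\rangle\big].$$

Once its training locations are fixed, a nearest-neighbor rule in any metric has this form. We also need the expected OBC error at $x$ after $h$ further labels at $x'$:

$$e_h(x,x';\pi)=1-\sum_{\mathbf y\in\mathcal Y^h}\max_a\mathbb E_\pi\Big[p(a|x,\theta)\prod_{i=1}^h p(y_i|x',\theta)\Big]. \tag{2}$$

Two lemmas prepare the comparison. Every lemma is proved in Appendix A.

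**Lemma 1** *Let $z$ have $m$ values. In any round with batch size at least $h$,*

$$\mathbb E_x\big[e(x;\pi^n)-e_h(x,z(x);\pi^n)\big]\le mG_n/\alpha .$$

Thus a small gain means that, on average, test points would benefit little from labels at their own prototypes.

**Lemma 2** *Let $\omega(z)=\mathbb E_{\pi^0}\mathbb E_x\|\mathbf p_\theta(x)-\mathbf p_\theta(z(x))\|_1$. Then $\inf_z\omega(z)=0$.*

This lemma takes the place of a continuity assumption.

**Theorem 1** *Let $h=1$. For every prototype map $z$ with $m$ values and every $n$,*

$$R_n\le\rho(z)+e^{-\alpha n/m}. \tag{3}$$

*Consequently, with $R_{\rm NN}=\mathbb E_{\pi^0}\mathbb E_x[1-\|\mathbf p_\theta(x)\|_2^2]$,*

$$\lim_{n\to\infty}R_n\le R_{\rm NN}\le R^*\Big(2-\frac{M}{M-1}R^*\Big). \tag{4}$$

**Proof.** Choosing $a=y_1$ in (2) gives $e_1(x,x';\pi)\le\mathbb E_\pi[1-\langle\mathbf p_\theta(x),\mathbf p_\theta(x')\rangle]$. Insert this in Lemma 1 and take expectations. The posterior averages to the prior, so (1) gives

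$$R_{n+1}-\rho(z)\le(1-\alpha/m)\,(R_n-\rho(z)). \tag{5}$$

This proves (3). Since $\rho(z)\le R_{\rm NN}+\omega(z)$, Lemma 2 gives the first inequality in (4).

The second is Cover and Hart's. If $q\in\Delta$ has largest entry $1-r$, then Cauchy–Schwarz on the other entries gives

$$1-\|q\|_2^2\le r\Big(2-\frac M{M-1}r\Big), \tag{6}$$

and Jensen's inequality applies. ∎

In particular, ELR converges for every prior when $R^*=0$.

ELR also inherits polynomial rates without a logarithmic loss. Suppose that for every $m$ some map with at most $m$ values has $\rho(z)\le\rho_0+Cm^{-b}$, where $b>0$. Put $\epsilon_n=(R_n-\rho_0)_+$. Apply (5) from round $n$ to round $2n$ with $m=\lfloor\alpha n/(b+1)\rfloor$. This gives $\epsilon_{2n}\le O(n^{-b})+2^{-b-1}\epsilon_n$, and so $\epsilon_n=O(n^{-b})$ by monotonicity.

### 3.2 THE WORST CASE FOR EACH BATCH SIZE

We now reduce the general problem to one with a single candidate. Let $\mu$ be a law for its label distribution $q\in\Delta$, and write $q_{\mathbf y}=\prod_i q_{y_i}$. Its MOCU and the gain of $h$ labels are

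$$K(\mu)=\mathbb E_\mu\max_a q_a-\max_a\mathbb E_\mu q_a,\qquad V_h(\mu)=\sum_{\mathbf y\in\mathcal Y^h}\max_a\mathbb E_\mu[q_aq_{\mathbf y}]-\max_a\mathbb E_\mu q_a .$$

Call $\mu$ *$h$-stuck* if $V_h(\mu)=0$. Equivalently, some label $a$ satisfies

$$\mathbb E_\mu[(q_a-q_j)\,q_{\mathbf y}]\ge0\qquad\text{for all } j\in\mathcal Y,\ \mathbf y\in\mathcal Y^h. \tag{7}$$

Summing over trailing labels shows that such a law is also stuck for smaller batches. Define

$$\kappa(h,M)=\max\{K(\mu):\mu\text{ is }h\text{-stuck}\}.$$

Both $K$ and $V_h$ are continuous functions of the expectations of finitely many continuous functions on $\Delta$. By compactness and Carathéodory's theorem, a finitely supported law attains the maximum.

**Lemma 3** *Let $\mu$ be $h$-stuck and $0<\eta<1/2$. Give candidate $x_1$ test mass $1-\eta$ and label distribution $q\sim\mu$. Give $x_2$ test mass $\eta$ and an independent model: with prior probability $1-\eta$ its label is always 0, and otherwise labels 0 and 1 have probabilities $1/3$ and $2/3$. With probability at least $1-\eta$, exact ELR with batch sizes at most $h$ never queries $x_1$, however it breaks ties.*

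On this event the gain of $x_2$ stays positive, so ELR fails without ever getting stuck.

**Lemma 4** *(a) $\kappa(1,M)=\frac{M-1}{4M}$. For each $r\in[0,1-\frac1M]$, some finitely supported 1-stuck law has Bayes error $r$ and OBC error $r(2-\frac M{M-1}r)$.*

*(b) With $\beta_h=h^h/(h+1)^{h+1}$,*

$$\kappa(h,2)=\max_{0\le d\le1}\frac{\beta_h\,d}{\beta_h+d(1+d)^h},\qquad \lim_{h\to\infty}h\,\kappa(h,2)=\max_{t>0}\frac{1}{t^{-1}+e^{t+1}}=0.1544\ldots$$

*(c) Let $s=\min(M,h)$. Then $\kappa(h,M)=(1+o(1))\log s/h$ as $s\to\infty$. For all $h$ and $M$, it is within absolute constant factors of $\log(1+s)/h$.*

These one-candidate values govern all problems.

**Theorem 2** *For every problem, ELR with batch size $h$ satisfies $\mathcal M_\infty\le\kappa(h,M)$ almost surely.*

*Conversely, for every $\eta\in(0,1/2)$ there is a problem with finite $\Theta$ and two candidates on which exact ELR, under any tie-breaking rule, has $\mathcal M_\infty\ge(1-\eta)\kappa(h,M)$ with probability at least $1-\eta$. For $h=1$, such problems bring $(R^*,\lim R_n)$ arbitrarily close to every point of the Cover–Hart curve in (4).*

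**Proof.** Let $\mu^n_x$ be the law of $\mathbf p_\theta(x)$ under $\pi^n$. Then

$$\mathcal M(\pi^n)=\mathbb E_xK(\mu_x^n),\qquad V_h(\mu_x^n)=e(x;\pi^n)-e_h(x,x;\pi^n).$$

Since $\sum_{\mathbf y}|q_{\mathbf y}-q'_{\mathbf y}|\le h\|q-q'\|_1$, definition (2) gives

$$|e_h(x,x;\pi)-e_h(x,x';\pi)|\le h\,\mathbb E_\pi\|\mathbf p_\theta(x)-\mathbf p_\theta(x')\|_1 .$$

Lemma 1 therefore yields

$$\mathbb E\,\mathbb E_xV_h(\mu_x^n)\le\frac m\alpha\,\mathbb EG_n+h\,\omega(z).$$

By (1) and Lemma 2, the left side tends to zero.

Fix $\epsilon>0$. The set of laws with $K\ge\kappa+\epsilon$ is weakly compact, and $V_h$ is positive on it. Hence $K\le\kappa+\epsilon+C_\epsilon V_h$ for some finite $C_\epsilon$. It follows that $\mathbb E(\mathcal M(\pi^n)-\kappa-\epsilon)_+\to0$, and Fatou's lemma gives $\mathcal M_\infty\le\kappa+\epsilon$ almost surely.

For the converse, apply Lemma 3 to a finitely supported maximizer. For the last claim, apply it to the law in Lemma 4(a). Then

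$$R^*=(1-\eta)r+\eta^2/3,\qquad R_n\ge(1-\eta)^2\,r\Big(2-\frac M{M-1}r\Big).$$

Let $\eta\to0$ and compare with (4). ∎

For comparison, the binary $h$-nearest-neighbor rule has worst-case limiting excess error of order $h^{-1/2}$ (Devroye et al., 1996, Chapter 5). ELR reaches order $1/h$ because it also values rare, one-sided batches.

**Corollary 1** *Exact ELR with prescribed batch sizes $h_0,h_1,\dots$ has $\mathcal M_\infty=0$ almost surely on every problem if and only if the sizes are unbounded.*

**Proof.** If they are unbounded, the proof of Theorem 2 applies along the rounds with $h_n\ge h$, for every $h$, and $\kappa(h,M)\to0$. If they are bounded by $h$, use Lemma 3 and $\kappa(h,M)>0$. ∎

### 3.3 CONVERGENCE IN FINITE PROBLEMS WITH NOISY LABELS

Lemma 3 uses a label that is impossible under one model. Assume now that $|\Theta|=k$, $|\mathcal X|=N$, and every $p(y|x,\theta)$ is at least $\gamma>0$. We show that ELR must then get stuck. The difficulty is that predictions may stay at or near a tie, while ELR chooses queries that keep them there.

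A candidate *separates* models $i$ and $j$ if their label distributions differ there. Choose $\delta>0$ so that, for every such candidate and ordered pair, some label has $\log[p(y|x,i)/p(y|x,j)]\ge\delta$.

A *query tree* assigns a candidate to each finite label string $s$. Let $u_s(i)$ be the likelihood of $s$ under model $i$. Given $J$ vectors in $\mathbb R^k$, call $s$ *quiet* if, for each of these vectors $c$, the sign in $\{-,0,+\}$ of $\sum_i c_iu_{sy}(i)$ does not depend on the next label $y$.

**Lemma 5** *There is an $L=L(k,J,\gamma,\delta)$ such that, for any $J$ vectors, every query tree has a quiet node of depth less than $L$.*

The depth does not depend on the vectors, which makes the next theorem uniform over priors.

**Theorem 3** *Under these assumptions, let ordinary ELR choose uniformly among its maximizers. There are $C,\lambda>0$, depending only on the likelihoods, such that $\mathbb E\mathcal M(\pi^n)\le Ce^{-\lambda n}$ for every prior. In particular, $\mathcal M_\infty=0$ almost surely.*

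**Proof.** Start from any belief $\pi$. For each $x\in\mathcal X$ and labels $a<b$, take the vector with entries

$$c_i=\pi(i)\,[p(a|x,i)-p(b|x,i)].$$

Thus $J=N\binom M2$. At a quiet node, every possible answer leads to the same ranking of labels at every test point, so the query has gain zero. If ELR chose that query, then all gains are zero and ELR is stuck.

Implement tie-breaking by drawing an independent uniform ordering of $\mathcal X$ in each round and taking the first maximizer. Fixing the orderings turns ELR into a query tree. By Lemma 5, ELR gets stuck within $L$ rounds with probability at least $\gamma^L$. This uses only that each label has probability at least $\gamma$. Whether a round is stuck is determined before its ordering is drawn, so the query in the first stuck round is uniform on $\mathcal X$.

Let $x^*$ separate $i$ and $j$. Run ELR in an auxiliary experiment where query $x$ returns $y$ with probability $\sqrt{p(y|x,i)p(y|x,j)}\ge\gamma$, and the run terminates with the remaining probability. At $x^*$, termination has probability at least some $\xi>0$, which we choose uniformly over separated pairs. Each block of $L$ rounds therefore terminates the run with conditional probability at least $\xi\gamma^L/N$.

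The probability of surviving $n$ rounds is $\sum_H\sqrt{P_i(H)P_j(H)}$, where $P_i$ is the law of the history $H$ under model $i$. Bayes' rule gives

$$\mathbb E\sqrt{\pi^n(i)\pi^n(j)}\le\sqrt{\pi^0(i)\pi^0(j)}\,\big(1-\xi\gamma^L/N\big)^{\lfloor n/L\rfloor}.$$

Finally, the OBC is no worse than the optimal classifier of a model drawn from $\pi$. Hence $\mathcal M(\pi)\le\sum\pi(i)\pi(j)\le\sum\sqrt{\pi(i)\pi(j)}$, summed over ordered separated pairs. We obtain $\mathbb E\mathcal M(\pi^n)\le k(1-\xi\gamma^L/N)^{\lfloor n/L\rfloor}$. ∎

## 4 EXAMPLES

Three examples show the scope of Theorem 3. The first two use the candidate from the Introduction, which has $K=1/8$.

**A continuous pool.** Add an interval of candidates $x\in[0,1]$ with uniform test density. They follow one of two equally likely models, independently of the first candidate:

$$p(1|x,+)=\tfrac12+\tfrac{1-x}4,\qquad p(1|x,-)=\tfrac12-\tfrac x4 .$$

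If $v$ is the posterior probability of $+$, the OBC error on the interval is $\frac12-\frac14\int_0^1|v-x|\,dx$. This is strictly concave in $v$, so every point of the interval always has positive gain. The first candidate is never queried. Theorem 3 therefore needs a finite pool.

**Exponentially slow escape.** Even with a finite pool, ELR can remain near the worst case of Theorem 2 for exponentially many rounds.

**Proposition 1** *For each integer $W\ge1$ and $0<\eta<1/2$, there is a binary problem with six models, $N=2W+4$ candidates and likelihoods in $[\frac17,\frac67]$, on which ordinary ELR has $\mathcal M(\pi^n)\ge(1-\eta)/8$ with probability at least $1-17\eta-13n2^{-W}$.*

The construction is in Appendix B. On the same problem, uniform sampling brings the expected MOCU below $2\eta$ with $O(N\log(1/\eta))$ labels, since only the first candidate needs to be resolved.

**A problem where only ELR converges.** Zhao et al. (2021a) greedily reduce $\mathbb E_x[(1-cK)K]$, with $0<c\le1$, and prove convergence for two classes. Their Appendix E gives a three-class candidate with label distributions $(0.4,0.3,0.3)$, $(0.4,0.1,0.5)$, $(0.4,0.5,0.1)$ and prior $(0.8,0.1,0.1)$. There $K=0.02$ before and after any single label.

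Add an independent candidate with distribution $(0.6,0.3,0.1)$ or $(0.3,0.6,0.1)$, and give both candidates test mass $1/2$. If $v\in(0,1)$ is the probability of the first option, the new candidate has $K=0.3\min(v,1-v)$, and $(1-cK)K$ is strictly concave in $v$. Weighted MOCU therefore queries it forever, and MOCU stays at least $0.01$. ELR converges on this problem by Theorem 3.

## 5 CONCLUSIONS

The worst-case limiting error of ELR is exactly that of the nearest-neighbor rule. Batches of size $h$ reduce the worst excess to order $\log(1+\min(M,h))/h$. In finite problems with noisy labels, getting stuck supplies enough random exploration for convergence, although the wait can be exponentially long.

We have not obtained a rate in Theorem 2, and the constants in Theorem 3 are very large. Whether Theorem 3 extends to infinite uncertainty classes on a finite pool is not settled here.

## REFERENCES

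J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.

S. Bikhchandani, D. Hirshleifer, and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*, 1992.

X. Chen, Q. Lin, and D. Zhou. Statistical decision making for optimal budget allocation in crowd labeling. *JMLR*, 2015.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 1967.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

N. Kartik, S. Lee, T. Liu, and D. Rappoport. Beyond unbounded beliefs: How preferences and information interplay in social learning. *Econometrica*, 2024.

S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

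S. Mussmann, J. Reisler, D. Tsai, E. Mousavi, S. O'Brien, and M. Goldszmidt. Active learning with expected error reduction. arXiv:2211.09283, 2022.

G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

N. Roy and A. McCallum. Toward optimal active learning through sampling estimation of error reduction. *ICML*, 2001.

W. Tan, L. Du, and W. Buntine. Diversity enhanced active learning with strictly proper scoring rules. *NeurIPS*, 2021.

K. Wei, R. Iyer, and J. Bilmes. Submodularity in data subset selection and active learning. *ICML*, 2015.

B.-J. Yoon, X. Qian, and E. Dougherty. Quantifying the objective cost of uncertainty in complex dynamical systems. *IEEE Transactions on Signal Processing*, 2013.

G. Zhao, E. Dougherty, B.-J. Yoon, F. Alexander, and X. Qian. Uncertainty-aware active learning for optimal Bayesian classifier. *ICLR*, 2021a.

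G. Zhao, E. Dougherty, B.-J. Yoon, F. Alexander, and X. Qian. Bayesian active learning by soft mean objective cost of uncertainty. *AISTATS*, 2021b.

# Appendix

## A. PROOFS OF LEMMAS

**Proof of Lemma 1.** The gain of $h$ labels at $x'$ is $\mathbb E_x[e(x;\pi^n)-e_h(x,x';\pi^n)]$. Extra labels cannot lower a gain, so this is at most $G_n/\alpha$. The integrand is nonnegative, because a sum of maxima is at least the maximum of the sums. The bound therefore remains true when the integral is restricted to $\{x:z(x)=x'\}$. Sum over the $m$ values of $z$. ∎

**Proof of Lemma 2.** Linear combinations of indicators of measurable rectangles are dense in $L^1$ of a product measure. Given $\epsilon>0$, there are therefore a finite partition $C_1,\dots,C_m$ of $\mathcal X$ and functions $f_i:\Theta\to\mathbb R^M$ with

$$\sum_i\mathbb E_x[\mathbf 1_{C_i}(x)\phi_i(x)]\le\epsilon,\qquad\text{where }\phi_i(x)=\mathbb E_{\pi^0}\|\mathbf p_\theta(x)-f_i(\theta)\|_1 .$$

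In each cell of positive mass, choose $z_i$ with $\phi_i(z_i)$ at most the cell average of $\phi_i$. Choose arbitrarily for null cells. Mapping $C_i$ to $z_i$ gives $\omega(z)\le2\epsilon$ by the triangle inequality. ∎

**Proof of Lemma 3.** Suppose that only $x_2$ has been queried and all answers were 0. Its second option then has posterior probability $v\in(0,\eta]$, and the OBC predicts 0 there.

Consider a batch containing $i$ copies of $x_2$. By independence and (7), it gains nothing at $x_1$. At $x_2$, the prediction changes exactly when some answer is 1. This has probability $v(1-3^{-i})$, and the change lowers the conditional error by $1/3$. The gain is thus $\eta v(1-3^{-i})/3$, which is strictly increasing in $i$. The unique best batch contains only $x_2$. With probability $1-\eta$, that candidate always answers 0. ∎

**Proof of Lemma 4.**

*Part (a).* For a 1-stuck law,

$$\max_a\mathbb Eq_a=\sum_y\max_a\mathbb E[q_aq_y]\ge\mathbb E\|q\|_2^2 .$$

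By (6), $K\le\max_r(r-\frac M{M-1}r^2)=\frac{M-1}{4M}$.

For equality, let $q^{(i)}$ put mass $A=1-r$ on class $i$ and $B=r/(M-1)\le A$ on every other class. Give $q^{(i)}$ prior mass $q^{(0)}_i$. For $j\ne0$,

$$\mathbb E[(q_0-q_j)q_y]=(A-B)\big(Aq^{(0)}_y-Bq^{(j)}_y\big)\ge(A-B)(AB-BA)=0 .$$

So the law is 1-stuck, and its OBC error is $1-\|q^{(0)}\|_2^2=r(2-\frac M{M-1}r)$. The choice $r=\frac{M-1}{2M}$ attains the bound on $K$.

*Two moment inequalities.* Let $\mu$ satisfy (7). Put $d_j=q_j-q_a$ and $D=\max_jd_j\ge0$, so that $K=\mathbb ED$. The linear form $1+d_j=\sum_yq_y+q_j-q_a$ has nonnegative coefficients. Expanding its powers and using (7) gives

$$\mathbb E[d_j(1+d_j)^h]\le0,\qquad \mathbb E[q_jd_j(1+d_j)^{h-1}]\le0. \tag{8}$$

On $[-1,1]$, the function $d(1+d)^h$ has minimum $-\beta_h\ge-\frac1{h+1}$, attained at $d=-\frac1{h+1}$. We set $\beta_0=1$.

*Part (b).* Let $\kappa'$ be the stated maximum, attained at $d^*$. Then

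$$d_+\le\kappa'\big(1+d(1+d)^h/\beta_h\big)\qquad(-1\le d\le1).$$

For $d\le0$ this follows from the minimum just computed, and for $d>0$ from the definition of $\kappa'$. Taking expectations and using (8) gives $K\le\kappa'$.

Conversely, let $d=q_1-q_0$ take the values $d^*$ and $-\frac1{h+1}$, with masses proportional to $\beta_h$ and $d^*(1+d^*)^h$. Then $\mathbb E[d(1+d)^h]=0$. The factor $(\frac{1-d}{1+d})^i$ is at most 1 at the positive atom and at least 1 at the negative atom. Hence $\mathbb E[d(1+d)^{h-i}(1-d)^i]\le0$ for $0\le i\le h$, which is (7) with $a=0$. This law has $K=\kappa'$.

Substituting $d=t/h$ gives

$$\frac1{h\,\kappa(h,2)}=\min_{0<t\le h}\Big[\frac1t+\frac{(1+t/h)^h}{h\beta_h}\Big].$$

Here $\frac14\le h\beta_h\le1$ and $h\beta_h\to1/e$. Taking $t=1$ shows that $\kappa(h,2)\ge1/(12h)$, and hence that the minimizers lie in $[\frac1{12},12]$. Uniform convergence on that interval gives the limit.

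*Part (c), upper bound.* Sum each inequality in (8) over $j\ne a$. When $D>0$, keep the term with $d_j=D$, for which $q_j\ge D$. Bound the other terms below by $-\beta_h$ in the first sum and by $-q_j\beta_{h-1}$ in the second. Jensen's inequality yields

$$K(1+K)^h\le M/h,\qquad K^2(1+K)^{h-1}\le1/h .$$

If $K\ge2/h$, these imply $(1+K)^h\le s$. Therefore

$$\kappa(h,M)\le\max\{2/h,\ s^{1/h}-1\}\le\frac1h\max\{2,\ s^{1/s}\log s\}. \tag{9}$$

*Part (c), lower bound.* Fix an integer $b\ge2$ and let $s\to\infty$. Put

$$m=\lfloor s/\log^2s\rfloor,\qquad t=\frac{b-1}{b+3}\log m,\qquad\epsilon=\frac{t(m+1)}h\to0 .$$

Use only classes $0,\dots,m$. Each atom is $q=w/Z$, where $Z$ is the sum of the weights $w_y$ and unlisted weights equal 1. For $j=1,\dots,m$, take the following atoms.

| Atom | Weights | $Z/(m+1)$ | Mass proportional to |
|---|---|---|---|
| $Q_0$ | $w_0=1+\epsilon/t$ | $1+1/h$ | $mZ/t$ |
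| $Q_j$ | $w_j=1+\epsilon$ | $1+t/h$ | $Z$ |
| $Q'_j$ | $w_j=(1+\epsilon)^b,\ w_0=w_j+\epsilon$ | $1+(2b+1+o(1))t/h$ | $Z/t$ |

We check (7) with $a=0$. Only $1\le j\le m$ and strings over $\{0,\dots,m\}$ need attention. Let $\Lambda=(1+\epsilon)^{n_j}$, where $n_j$ counts label $j$ in $\mathbf y$. The only negative contribution comes from $Q_j$. Keep it together with those of $Q_0$ and $Q'_j$. Since all weights are at least 1, the left side of (7) is at least a positive multiple of

$$\frac m{e\,t^2}+\frac1t\Lambda^be^{-(2b+1+o(1))t}-\Lambda e^{-(1+o(1))t}.$$

The $o(1)$ terms do not depend on $j$ or $\mathbf y$.

If $\Lambda^{b-1}\ge e^{(2b+1)t}$, the second term exceeds the third for large $s$. Otherwise the third is at most $m^{(b+2)/(b+3)+o(1)}$, and the first exceeds it. Thus the law is $h$-stuck.

The atoms $Q_1,\dots,Q_m$ carry mass $1-o(1)$, and each has $D=\epsilon/Z=(1-o(1))t/h$. Hence

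$$K\ge(1-o(1))\,\frac{b-1}{b+3}\cdot\frac{\log s}h .$$

Since $b$ is arbitrary, this matches (9). For bounded $s$, the claimed order follows from (9) and $\kappa(h,M)\ge\kappa(h,2)\ge1/(12h)$. ∎

**Proof of Lemma 5.** We induct on $k$. For $k=1$ the root is quiet. Let $g$ be the bound for $k-1$ models, and write $Z_{ij}(s)=\log[u_s(i)/u_s(j)]$.

Fix a node $s$ and a pair $i<j$, and consider the queries fewer than $g$ levels below $s$, including the one at $s$.

- If none separates $i$ and $j$, then $Z_{ij}$ is constant down to $g$ levels below $s$. On this subtree, the terms for $i$ and $j$ can be merged in each of the $J$ sums. By induction, there is a quiet node fewer than $g$ levels below $s$.
- Otherwise, go to a nearest separating query and choose a label that increases $Z_{ij}$ by at least $\delta$. This takes at most $g$ steps. Call it a *push*.

For each pair, let $T_{ij}$ consist of the numbers $\log|c_j/c_i|$, over the given vectors with $c_ic_j\ne0$. It has at most $J$ points. An interval of length $2b$ contains at most $\lfloor2b/\delta\rfloor+1$ of the values reached by successive pushes. Hence at most $J(\lfloor2b/\delta\rfloor+1)$ pushes bring $Z_{ij}$ to distance greater than $b$ from $T_{ij}$.

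Number the pairs $1,\dots,P$, where $P=\binom k2$. Set $D_0=0$ and

$$b_r=\log(k/\gamma)+D_{r-1}\log(1/\gamma),\qquad D_r=D_{r-1}+gJ\big(\lfloor2b_r/\delta\rfloor+1\big).$$

Suppose that no node of depth at most $D_P$ is quiet. Starting at the root, treat the pairs in the order $r=P,\dots,1$, pushing pair $r$ to distance greater than $b_r$. The path has length at most $D_P$, so every required push is available.

After pair $r$ is treated, at most $D_{r-1}$ steps remain. Each changes its log ratio by at most $\log(1/\gamma)$. At the final node $s$, every $Z_{ij}$ is therefore farther than $\log(k/\gamma)$ from $T_{ij}$.

For each nonzero vector $c$, the largest term $|c_iu_s(i)|$ now exceeds every other by a factor greater than $k/\gamma$. After one more label, the factor is still greater than $k$, so this term determines the sign. Zero vectors always give sign 0. Thus $s$ is quiet, a contradiction, and we may take $L=D_P+1$. ∎

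## B. DETAILS OF THE EXAMPLE IN PROPOSITION 1

Let $x_0$ be the candidate from the Introduction, with test mass $1-\eta$. The remaining mass is shared equally by two probes $x_\downarrow,x_\uparrow$ and candidates $w_l$, $-W\le l\le W$. These depend on an independent parameter $\sigma\in\{0,+,-\}$ with prior $(1-\eta,\eta/2,\eta/2)$. With $a_l=\min(1,2^{-l})/8$, the probabilities of label 1 are:

| | $\sigma=0$ | $\sigma=+$ | $\sigma=-$ |
|---|---|---|---|
| $x_\downarrow$ | $3/4$ | $1/7$ | $4/7$ |
| $x_\uparrow$ | $3/4$ | $4/7$ | $1/7$ |
| $w_l$ | $1/2$ | $1/2+a_l$ | $1/2-2^la_l$ |

Let $(v_0,v_+,v_-)$ be the posterior of $\sigma$, and put $S=\log_2(v_+/v_-)$. Labels 1 and 0 change $S$ by $-2$ and $+1$ at $x_\downarrow$, and by $+2$ and $-1$ at $x_\uparrow$. A label at any $w_l$ changes it by less than 1. The predictive probability at $w_l$ is $\frac12+a_l(v_+-2^lv_-)$, so the prediction there depends on the sign of $S-l$.

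Suppose that $x_0$ has not been queried, $S$ is an integer with $|S|<W$, and $(v_++v_-)/v_0\le1/8$. Then $x_0$ has gain zero. No single label changes the prediction at a probe, because $v_0\cdot\frac14\cdot\frac14\ge\frac12(v_++v_-)$. Omitting the common test mass, the remaining contributions to the gain are these:

- At $w_S$, either probe gains $\frac67a_Sv_+$, while a query $w_l$ gains at most $\frac12a_Sv_+$.
- The probe $x_\uparrow$ also gains $\frac47a_{S+1}v_+$ at $w_{S+1}$.
- The probe $x_\downarrow$ also gains $\frac27a_{S-1}v_+$ at $w_{S-1}$.

Thus ELR chooses $x_\uparrow$ if $S<0$, $x_\downarrow$ if $S>0$, and one of the two if $S=0$. In particular, $S$ remains an integer.

Condition on $\sigma=0$. If $|S|\ge2$, the expected value of $2^{|S|}$ is multiplied by $\frac34\cdot\frac14+\frac14\cdot2=\frac{11}{16}$ in one round. If $|S|\le1$, its next value is at most 4. Let $\tau$ be the first time that $|S|\ge W$ or $(v_++v_-)/v_0>1/8$. Since $\frac{11}{16}\cdot13+4<13$, induction gives $\mathbb E[2^{|S_t|};\tau\ge t]\le13$. The probability of stopping by time $n$ through $|S|\ge W$ is therefore at most $13n2^{-W}$.

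The odds $(v_++v_-)/v_0$ form a nonnegative martingale starting below $2\eta$. By the maximal inequality, they ever exceed $1/8$ with probability at most $16\eta$.

Adding the probability $\eta$ that $\sigma\ne0$, we find that $x_0$ is not queried in the first $n$ rounds with probability at least $1-17\eta-13n2^{-W}$. On that event, $\mathcal M(\pi^n)\ge(1-\eta)/8$. ∎
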